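\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Tight Round Bounds for Collaborative Safety-Critical Control\\ of Sampled Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a coupled network often need their neighbors' help to stay safe, and they have time for only finitely many rounds of communication before each control update. We study how many rounds are needed. Consider $n$ nodes with compact convex input sets and normalized, separable, concave safety conditions that can be met with margin $\gamma$ at every sample. Let $\rho\in(0,1]$ be the fraction by which a barrier value may decay per sample. We construct a decentralized algorithm that keeps every barrier value nonnegative, from initial values of at least $\gamma/2$, using $O\big(1+(\rho\ln n+\sqrt{\rho\ln n})/\gamma\big)$ rounds per sample. It needs no non-interference assumption and no feasible starting action. We prove a matching lower bound for all protocols when the conditions may change arbitrarily between samples, $\gamma\le 1/600$, and $n\ge(\rho\gamma)^{-8}$. The case $\rho=1$ gives a finite-round version, for concave conditions, of the convergence theorem of Butler and Par\'e. For sufficiently fast sampling, one broadcast per sample suffices and convexity is unnecessary. We apply the results to a networked epidemic model.
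\end{abstract}

\section{Introduction}

Power grids, traffic systems, and populations exposed to an epidemic all consist of many subsystems whose dynamics are coupled. A node in such a network may be unable to protect itself with its own input, while its neighbors have safety requirements of their own. Control barrier functions \cite{ames,xiao} turn these requirements into coupled inequalities on the inputs. A decentralized controller must handle the inequalities by local communication, and it must do so again at every control update. The number of communication rounds per update therefore decides whether the controller can be used on a large network.

One way to limit communication is to treat the influence of neighbors as a bounded disturbance \cite{chen}, or to accept an approximate local safety filter \cite{dallanese}. Butler and Par\'e \cite{bp,bpj} instead let nodes ask their neighbors for help. The main result of \cite{bp}, Theorem~2, states that a negotiation of requests and adjustments returns a safe action whenever one exists, provided that the input sets are closed and convex and the requests are \emph{weakly non-interfering}. It gives no bound on the number of rounds, and closed-loop safety is obtained by completing the negotiation at every instant.

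Another approach is violation-free distributed optimization \cite{mestres,tan,liu}. The allocation flow of \cite{tan} is applied to collaborative barrier functions in \cite{btae}, under the assumption that every local program remains feasible. Li, De Carli, and Dimarogonas \cite{li} replace this assumption by uniform strict feasibility and a strictly feasible initial allocation. Their negotiation runs in continuous time, and they leave its optimality along a moving state open. Negotiations that are stopped early are studied in \cite{wang}, with probabilistic verification of safety.

Our tools come from network algorithms. Responding once to prices that encode accumulated deficits is the max-weight principle \cite{tassiulas,neely}, which Awerbuch and Leighton \cite{awerbuch} used with exponential potentials in changing networks. For a single system of $n$ linear inequalities on a box, Sherman's area convexity \cite{sherman,jambulapati} reaches accuracy $\gamma$ in $O(\ln n/\gamma)$ iterations, and we claim no novelty for this static order. Graphs of large girth are a standard source of lower bounds for local algorithms \cite{floreen,chang}.

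To our knowledge, these works do not determine how much communication closed-loop safety requires. In this work, we answer that question in a sampled model with margin $\gamma$ and decay fraction $\rho$ per sample. For compact convex input sets, normalized concave conditions, and initial barrier values of at least $\gamma/2$, a number of rounds per sample of order
\begin{equation}\label{eq:headline}
1+\frac{\rho\ln n+\sqrt{\rho\ln n}}{\gamma}
\end{equation}
suffices on every graph, with no assumption on interference (Theorem~\ref{thm:main}). The moving-average cost is close to that of the centralized filter with the same margin. If the conditions may change arbitrarily between samples, no protocol improves on \eqref{eq:headline} for small $\gamma$ and large $n$ (Theorem~\ref{thm:lower}). If they are instead Lipschitz in time, our algorithm uses $O(\gamma^{-1}\ln n+\gamma^{-3/2}\sqrt{\ln n})$ rounds per unit time. In contrast, any protocol that returns a safe action at every sample, which is the aim of \cite{bp} and of the violation-free methods, needs $\Omega(\gamma^{-2}\ln n)$ in the worst case (Corollary~\ref{cor:plant} and Proposition~\ref{prop:pointwise}).

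\section{Preliminaries}

This section fixes the notation, recalls the collaborative safety conditions of \cite{bp}, and introduces the sampled model.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\mathcal{L}_g h$ for the Lie derivative of $h$ along $g$. The oscillation of a continuous function on a compact set is $\osc\phi=\max\phi-\min\phi$. The vector of ones is $\one$.

\subsection{Networked Dynamic System Model}

Node $i\in[n]$ has incoming neighbors $\mathcal{N}_i^+$ and dynamics
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i,x_{\mathcal{N}_i^+})+g_i(x_i)u_i,\qquad u_i\in\U_i\subset\mathbb{R}^{M_i},
\end{equation}
with $f_i,g_i$ locally Lipschitz. Let $\V_i=\{i\}\cup\mathcal{N}_i^+$ and $\U=\U_1\times\dots\times\U_n$. In one \emph{round}, every node sends a request to its incoming neighbors and receives their replies. Distances refer to the underlying undirected graph.

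\subsection{Safety Definitions}

Node $i$ is safe when $h_i(x_i)\ge0$. With linear gains $\eta,\kappa>0$, the collaborative barrier construction of \cite{bp} sets $\psi_i^1=\dot h_i+\eta h_i$ and $\psi_i^2=\dot\psi_i^1+\kappa\psi_i^1$. At a given state, $\psi_i^2$ is a function of the inputs of the form
\begin{equation}\label{eq:psi}
\psi_i(u)=b_i+\sum_{j\in\V_i}\phi_{ij}(u_j).
\end{equation}
In \cite{bp}, $\phi_{ij}(u_j)=a_{ij}u_j$ for $j\ne i$, and $b_i+\phi_{ii}$ is the capability of node $i$. The \emph{offset} $b_i$ is known only to node $i$. Each term $\phi_{ij}$ and its range are known to both $i$ and $j$. Node $j$ also has a cost $J_j$, such as a scaled distance to a nominal input, and we write $J(u)=\sum_jJ_j(u_j)$.

\begin{definition}
An action $u\in\U$ is \emph{safe} if $\psi_i(u)\ge0$ for all $i$. A state with no safe action is \emph{terminally infeasible}. The conditions \eqref{eq:psi} have \emph{margin} $\gamma$ if some $u\in\U$ satisfies $\psi_i(u)\ge\gamma$ for all $i$, and $J_*$ denotes the least cost of such an action.
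\end{definition}

Weak non-interference \cite{bp} requires that, for each $j$, the vectors $a_{ij}$ with $j\in\mathcal{N}_i^+$ lie in a common open halfspace. We do not use it. The first assumption below holds throughout, and the second only where stated.

\begin{assumption}\label{as:basic}
Each $\U_j$ is nonempty and compact, and all $\phi_{ij}$ and $J_j$ are continuous. Moreover, $0\le J_j\le1$ and $\sum_{j\in\V_i}\osc\phi_{ij}\le1$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{as:convex}
Each $\U_j$ and $J_j$ is convex, and each $\phi_{ij}$ is concave.
\end{assumption}

The bounds in Assumption~\ref{as:basic} are a choice of units, obtained by scaling $J$ and each $h_i$.

We call the scaled barrier value $z_i=\kappa\psi_i^1$ the \emph{reserve} of node $i$. It satisfies $\dot z_i=\kappa(\psi_i^2-z_i)$. Suppose that an action $u^k$ is held during the $k$th period of length $\tau$, and that $\psi_i^2\ge\psi_i^{(k)}(u^k)$ throughout this period. With $\rho=1-e^{-\kappa\tau}$, integration gives
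\begin{equation}\label{eq:model}
z_i^{k+1}\ \ge\ \hat z_i^{k+1}:=(1-\rho)z_i^k+\rho\,\psi_i^{(k)}(u^k).
\end{equation}
We take \eqref{eq:model} as our model for any $\rho\in(0,1]$, and return to the plant \eqref{eq:plant} in Corollary~\ref{cor:plant}. The \emph{data} of sample $k$ consist of the conditions $\psi_i^{(k)}$, the input sets, and the costs. They may depend on the past in any way. Node $i$ measures $z_i^k$.

\subsection{Problem Statement}

Suppose that every sample has margin $\gamma$. We seek a decentralized choice of $u^k$ that keeps $z_i^k\ge0$ for all $i$ and $k$, at a cost close to $J_*$, with as few rounds per sample as possible. For $\rho=1$ we have $\hat z_i^{k+1}=\psi_i^{(k)}(u^k)$, so this includes the problem of finding a safe action treated in \cite[Theorem~2]{bp}.

\section{Safety in Sampled Networked Systems}

When $\rho<1$, a node with a large reserve can tolerate a brief violation of its condition. We use this to replace the $n$ conditions by a single weighted inequality. Fix a margin $\gamma\in(0,1]$ and a cost accuracy $\epsilon\in(0,1]$. All nodes use the constants
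\begin{equation}\label{eq:const}
\Lambda=\ln\frac{4n^2}{\epsilon},\qquad \beta=\frac{2\Lambda}{\gamma},\qquad \mu=\frac{\rho}{4n}.
\end{equation}
As in the soft-minimum composition of barrier functions \cite{lindemann}, let
\[
\Phi(z)=\sum_{i}e^{-\beta z_i},\qquad \mathcal{S}=\{z\in\mathbb{R}^n:\Phi(z)\le1\}.
\]
The set $\mathcal{S}$ is convex and is closed under increasing any coordinate. It lies in the nonnegative orthant and contains every $z$ with $\min_iz_i\ge\gamma/2$. Node $i$ computes from its own reserve the weight
\begin{equation}\label{eq:w}
w_i=\exp\big(-\beta[(1-\rho)z_i+\rho\gamma]\big).
\end{equation}

\begin{definition}
At a sample with margin $\gamma$, an action $u\in\U$ is \emph{balanced}, with constant $c\in[1,2]$, if
\begin{equation}\label{eq:balanced}
\sum_iw_i\,e^{\beta\rho(\gamma-\psi_i(u))}\ \le\ e^{\rho\Lambda}\sum_iw_i+c\mu\big(J_*-J(u)\big).
\end{equation}
\end{definition}

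A balanced action need not be safe, but it preserves $\mathcal{S}$.

\begin{theorem}\label{thm:inv}
Suppose that samples $0,\dots,k$ have margin $\gamma$ and that $u^0,\dots,u^k$ are balanced with a common constant $c$. If $z^0\in\mathcal{S}$, then $\hat z^{k+1},z^{k+1}\in\mathcal{S}$. If $\min_iz_i^0\ge\gamma/2$, then also
\begin{equation}\label{eq:cost}
\sum_{l=0}^{k}\rho(1-\rho)^{k-l}\big(J^{(l)}(u^l)-J_*^{(l)}\big)\le\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
At sample $l$, the left side of \eqref{eq:balanced} equals $\Phi(\hat z^{l+1})$. Since $\beta\gamma=2\Lambda$, the weighted AM--GM inequality gives
\[
e^{\rho\Lambda}w_i=\big(e^{-\beta z_i^l}\big)^{1-\rho}\big(e^{-\Lambda}\big)^{\rho}\le(1-\rho)e^{-\beta z_i^l}+\rho e^{-\Lambda}.
\]
As $ne^{-\Lambda}=\epsilon/(4n)$, we obtain
\begin{equation}\label{eq:step}
\Phi(z^{l+1})\le\Phi(\hat z^{l+1})\le(1-\rho)\Phi(z^l)+\frac{\rho}{4n}\Big[\epsilon+c\big(J_*^{(l)}-J^{(l)}(u^l)\big)\Big].
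\end{equation}
The bracket is at most $1+2n\le4n$, so the first claim follows by induction. If $\min_iz_i^0\ge\gamma/2$, then $\Phi(z^0)\le\epsilon/(4n)$. Let $C$ be the left side of \eqref{eq:cost}. Iterating \eqref{eq:step} gives $0\le\Phi(z^{k+1})\le(\epsilon-cC)/(4n)$, and hence $C\le\epsilon$.
\end{proof}

Although \eqref{eq:balanced} involves the whole network, we show next that it can be enforced without computing any network-wide sum.

\section{Collaborative Safety}

In this section, we construct an algorithm that returns a balanced action, bound its number of rounds, and prove that the bound is optimal.

\subsection{Algorithm Construction}

A node must weigh its own condition together with the requests it receives. The following example shows why we do not build on the negotiation of \cite{bp} as it is written there.

\begin{example}
Let $\U_j=[0,1]$, $\psi_1=\frac14-u_1$, $\psi_2=1$, and $\psi_3=\frac12(u_1+u_2-1)$. Weak non-interference holds, and $(u_1,u_2)=(\frac18,1)$ satisfies all three conditions strictly. In \cite[Algorithm~1]{bp}, node~3 asks both neighbors for $u_j\ge\frac12$. Node~1 tests this request only against $\U_1$ and accepts it. It is left with $[\frac12,1]$, where $\psi_1<0$, and it has no incoming neighbor to ask for help.
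\end{example}

Consider one sample with margin $\gamma$, and let $u^*$ attain this margin at cost $J_*$. Define
\[
\omega_{ij}=\osc\phi_{ij},\qquad
\xi_{ij}=\frac{\phi_{ij}-\min\phi_{ij}}{\omega_{ij}},\qquad
\theta_i=\max\Big\{0,\ \gamma-b_i-\sum_{j\in\V_i}\min\phi_{ij}\Big\},
\]
with $\xi_{ij}=0$ if $\omega_{ij}=0$. For vectors indexed by $\V_i$, let $\ip{p}{p'}=\sum_j\omega_{ij}p_jp'_j$ and $\|p\|^2=\ip pp$. By Assumption~\ref{as:basic}, $\|p\|\le1$ whenever all entries of $p$ lie in $[-1,1]$. The \emph{shortfall} $v_i(u)=\theta_i-\sum_j\omega_{ij}\xi_{ij}(u_j)$ satisfies
\begin{equation}\label{eq:short}
\gamma-\psi_i(u)\le v_i(u),\qquad v_i(u^*)\le0,\qquad 0\le\theta_i\le1 .
\end{equation}
Indeed, the first relation is an equality if $\theta_i>0$, and $v_i\le0$ everywhere if $\theta_i=0$. This proves the second relation, which implies the third.

In each round, node $j$ makes an \emph{offer} $p_{ij}$ to every node $i$ with $j\in\V_i$, including itself. Its possible inputs and offers form the compact set
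\[
\mathcal{P}_j=\big\{(u_j,(p_{ij})_i):\ u_j\in\U_j,\ 0\le p_{ij}\le\xi_{ij}(u_j)\big\},
\]
which is convex under Assumption~\ref{as:convex}. Node $i$ collects its offers in the vector $p_i$ and keeps a \emph{budget} $y_i$, from which it sets a price $\lambda_i$. For $R$ rounds, the step sizes are
\[
\alpha=\beta\rho/R,\qquad A=8\alpha^2 .
\]
The negotiation is given in Algorithm~\ref{alg:main}, where $t$ counts rounds within the sample. The quadratic term weighted by a dual variable is adapted from \cite{sherman}. Using the previous shortfall as a prediction follows optimistic online learning \cite{rakhlin}, and the budget plays the role of the wealth in coin betting \cite{orabona}.

\begin{algorithm}[ht]
\caption{Balanced Collaboration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $y_i^0\gets w_i$, $v_i^0\gets\theta_i$, $p_i^0\gets0$, $m_i^0\gets0$ for all $i$
\For{$t=1,\dots,R$}
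\State Each $i$ sets $\lambda_i^t\gets\alpha y_i^{t-1}(1+4\alpha v_i^{t-1})$ and sends $(\lambda_i^t,y_i^{t-1})$ to all $j\in\V_i$
\State Each $j$ chooses $(u_j^t,(p_{ij}^t)_i)\in\mathcal{P}_j$ that maximizes
\[
\sum_{i:\,j\in\V_i}\omega_{ij}\Big[(\lambda_i^t+m_{ij}^{t-1})\,p_{ij}-\frac A2\,y_i^{t-1}p_{ij}^2\Big]-\frac\mu RJ_j(u_j)
\]
\State Each $j$ sends $p_{ij}^t$ to $i$, and both set $m_{ij}^t\gets Ay_i^{t-1}p_{ij}^t$
\State Each $i$ sets $v_i^t\gets\theta_i-\ip{\one}{p_i^t}$ and $y_i^t\gets y_i^{t-1}+\lambda_i^tv_i^t-\ip{m_i^{t-1}}{p_i^t-p_i^{t-1}}$
\EndFor
\State \Return $\bar u_j=\frac1R\sum_{t=1}^Ru_j^t$ at each node $j$
\end{algorithmic}
\end{algorithm}

For fast sampling we also use the max-weight rule, in which node $i$ broadcasts only $w_i$ and node $j$ applies
\begin{equation}\label{eq:oneshot}
\bar u_j\in\argmax_{u_j\in\U_j}\ \Big\{\beta\rho\sum_{i:\,j\in\V_i}w_i\phi_{ij}(u_j)-\mu J_j(u_j)\Big\}.
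\end{equation}

\subsection{Algorithm Convergence}

The analysis has two parts. Each budget grows exponentially in the accumulated shortfall of its node, whatever the offers are. The sum of the budgets, however, can hardly grow when $u^*$ exists. The point of the following lemma is that the loss $A/2$ is paid only once, and not in every round.

\begin{lemma}\label{lem:budget}
Let $\alpha\le1/20$. For every node $i$ and all offers in $[0,1]$, we have $\lambda_i^t>0$ and $|y_i^t/y_i^{t-1}-1|\le1/10$ for all $t$, and
\[
y_i^R\ \ge\ w_i\exp\Big(\alpha\sum_{t=1}^Rv_i^t-\frac A2\Big).
\]
\end{lemma}

\begin{proof}
We drop the index $i$ and write $v_t$ for $v_i^t$. Put
\[
s_t=\frac{y^t}{y^{t-1}}-1,\qquad D_t=\|p^t-p^{t-1}\|,\qquad e_t=\ip{p^{t-1}}{p^t-p^{t-1}},
\]
and $s_0=0$. We have $A\le1/50$, $|v_t|\le1$, and $D_t\le1$. By Cauchy--Schwarz, $|e_t|\le D_t$ and $|v_t-v_{t-1}|\le D_t$. The budget update reads
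\[
s_t=\alpha v_t(1+4\alpha v_{t-1})-\frac{Ae_t}{1+s_{t-1}},
\]
which also holds for $t=1$ because $p^0=m^0=0$. If $|s_{t-1}|\le\frac1{10}$, then $|s_t|\le\frac65(\alpha|v_t|+AD_t)\le\frac1{10}$. By induction, all budgets and prices are positive, and
\begin{equation}\label{eq:ssq}
s_t^2\le3\big(\alpha^2v_t^2+A^2D_t^2\big).
\end{equation}

Now write $s_t=\alpha v_t+4\alpha^2v_tv_{t-1}-Ae_t+Ae_ts_{t-1}/(1+s_{t-1})$. The last three terms satisfy
\begin{align*}
4\alpha^2v_tv_{t-1}&\ge2\alpha^2\big(v_t^2-D_t^2\big),\\
-Ae_t&=\tfrac A2\big(\|p^{t-1}\|^2-\|p^t\|^2+D_t^2\big),\\
\frac{Ae_ts_{t-1}}{1+s_{t-1}}&\ge-\tfrac{10}9AD_t|s_{t-1}|\ \ge\ -\tfrac19s_{t-1}^2-\tfrac{25}9A^2D_t^2 .
\end{align*}
For $|s|\le\frac1{10}$ we have $\ln(1+s)\ge s-\frac59s^2$. Summing over $t$, and using $2\alpha^2=A/4$ and $\|p^R\|\le1$, gives
\[
\ln\frac{y^R}{w}\ \ge\ \alpha\sum_tv_t-\frac A2+\sum_t\Big[2\alpha^2v_t^2+\Big(\frac A4-\frac{25}9A^2\Big)D_t^2-\frac23s_t^2\Big].
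\]
By \eqref{eq:ssq}, each bracket is at least $(A/4-5A^2)D_t^2\ge0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:basic} hold, and let every sample have margin $\gamma$. Suppose that either
\begin{enumerate}
\item[(a)] Assumption~\ref{as:convex} holds, and the nodes run Algorithm~\ref{alg:main} at each sample with a fixed number of rounds
\begin{equation}\label{eq:R}
R\ \ge\ \frac{\max\{40\rho\Lambda,\ 6\sqrt{\rho\Lambda}\}}{\gamma};
\end{equation}
\item[(b)] or $\rho\Lambda\le\gamma^2/4$, and the nodes apply \eqref{eq:oneshot} at each sample.
\end{enumerate}
Then all actions are balanced with a common constant. Consequently, if $\min_iz_i^0\ge\gamma/2$, then $z_i^k\ge0$ for all $i$ and $k$, and the cost bound \eqref{eq:cost} holds for all $k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inv}, it suffices to prove \eqref{eq:balanced} at one sample, with $c$ independent of the sample.

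(a) Since $\alpha=2\rho\Lambda/(\gamma R)$, condition \eqref{eq:R} gives $\alpha\le1/20$ and $A\le\rho\Lambda$. Let $p_{ij}^*=\xi_{ij}(u_j^*)$. In round $t$, node $j$ maximizes a differentiable function of its offers minus the convex function $\mu J_j/R$ over the convex set $\mathcal{P}_j$. We apply its optimality condition in the direction of $(u_j^*,(p_{ij}^*)_i)$ and sum over $j$. Since $m_i^t=Ay_i^{t-1}p_i^t$, this gives
\begin{equation}\label{eq:vi}
\sum_i\ip{\lambda_i^t\one+m_i^{t-1}-m_i^t}{p_i^*-p_i^t}\ \le\ \frac\mu R\big(J_*-J(u^t)\big).
\end{equation}
By \eqref{eq:short} and $\lambda_i^t>0$, we have $\ip{\lambda_i^t\one}{p_i^*-p_i^t}=\lambda_i^t(v_i^t-v_i(u^*))\ge\lambda_i^tv_i^t$. Moreover,
\[
\ip{m_i^{t-1}-m_i^t}{p_i^*-p_i^t}
=\ip{m_i^{t-1}}{p_i^*-p_i^{t-1}}-\ip{m_i^t}{p_i^*-p_i^t}-\ip{m_i^{t-1}}{p_i^t-p_i^{t-1}} .
\]
Define $E_i^t=y_i^t-\ip{m_i^t}{p_i^*-p_i^t}$, so that $E_i^0=w_i$. By the budget update, the $i$th term of \eqref{eq:vi} is at least $E_i^t-E_i^{t-1}$. Summing over $t$ and using the convexity of $J$ yields
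\begin{equation}\label{eq:total}
\sum_iE_i^R\le\sum_iw_i+\mu\big(J_*-J(\bar u)\big).
\end{equation}

We next bound $E_i^R$ from below. For $p,p^*\in[0,1]$ we have $p(p^*-p)\le\frac14$, and Lemma~\ref{lem:budget} gives $y_i^{R-1}\le\frac{10}9y_i^R$. Hence
\[
E_i^R\ \ge\ y_i^R-\tfrac A4y_i^{R-1}\ \ge\ \big(1-\tfrac5{18}A\big)y_i^R\ \ge\ e^{-A/2}y_i^R .
\]
By concavity, $\xi_{ij}(\bar u_j)\ge\frac1R\sum_tp_{ij}^t$. Therefore $\frac1R\sum_tv_i^t\ge v_i(\bar u)\ge\gamma-\psi_i(\bar u)$. Since $\alpha R=\beta\rho$, Lemma~\ref{lem:budget} now gives
\[
E_i^R\ge e^{-A}\,w_i\,e^{\beta\rho(\gamma-\psi_i(\bar u))}.
\]
Substitute this into \eqref{eq:total} and multiply by $e^A$. As $A\le\rho\Lambda$, we obtain \eqref{eq:balanced} with $c=e^A\in[1,2]$.

(b) Here $\beta\rho=2\rho\Lambda/\gamma\le1$ and $(\beta\rho)^2\le\rho\Lambda$. Compare $\bar u_j$ with $u_j^*$ in \eqref{eq:oneshot} and sum over $j$. Since $\psi_i(u^*)-\psi_i(\bar u)=v_i(\bar u)-v_i(u^*)\ge v_i(\bar u)$, we get
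\[
\beta\rho\sum_iw_iv_i(\bar u)\le\mu\big(J_*-J(\bar u)\big).
\]
Now use $|v_i|\le1$ and the inequality $e^s\le1+s+s^2$ for $|s|\le1$:
\[
\sum_iw_ie^{\beta\rho v_i(\bar u)}\le(1+\rho\Lambda)\sum_iw_i+\mu\big(J_*-J(\bar u)\big).
\]
By \eqref{eq:short}, this implies \eqref{eq:balanced} with $c=1$.
\end{proof}

In the units of Assumption~\ref{as:basic}, the bound \eqref{eq:R} does not involve the degrees, the diameter, or the input dimensions. Taking $\rho=1$ gives the counterpart of \cite[Theorem~2]{bp}. Unlike that statement, it assumes bounded input sets and concave capabilities.

\begin{corollary}\label{cor:static}
Fix a state at which Assumptions~\ref{as:basic} and \ref{as:convex} hold, and let $\rho=1$ and $R\ge40\Lambda/\gamma$.
\begin{enumerate}
\item[(i)] If the state has margin $\gamma$, then Algorithm~\ref{alg:main} returns a safe action of cost at most $J_*+\epsilon$.
\item[(ii)] If the state is not terminally infeasible, then Algorithm~\ref{alg:main} applied to the conditions $\psi_i+\gamma$ returns $\bar u$ with $\min_i\psi_i(\bar u)\ge-\gamma$. Its cost exceeds the least cost of a safe action by at most $\epsilon$. As $\gamma,\epsilon\to0$, every accumulation point of $\bar u$ is a safe action of least cost.
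\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:R} holds because $\Lambda>1$. Part (i) is Theorem~\ref{thm:main} for one sample with $z_i^0=\gamma$ and $z_i^1=\psi_i(\bar u)$. Part (ii) follows from (i), since the shifted conditions have margin $\gamma$, and from continuity.
\end{proof}

For the plant \eqref{eq:plant}, the reserve should not jump when the input is updated. We therefore make the following assumption.

\begin{assumption}\label{as:plant}
Each $\psi_i^1$ is a function of $(x_j)_{j\in\V_i}$ alone, has a locally Lipschitz gradient, and satisfies $\dot h_i+\eta h_i\ge\psi_i^1$ for all admissible inputs.
\end{assumption}

For smooth plants with $\mathcal{L}_{g_i}h_i=0$, this holds with equality. Otherwise one may define $\psi_i^1$ through a virtual feedback as in \cite{bpj,btae} and check the inequality, as we do in Section~\ref{sec:sis}. We keep the definition $\psi_i^2=\dot\psi_i^1+\kappa\psi_i^1$, which now has the affine form $b_i(x)+\sum_{j\in\V_i}a_{ij}(x)u_j$. Let
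\[
\mathcal{X}=\{x:\ h_i(x_i)\ge0\text{ and }\psi_i^1(x)\ge0\text{ for all }i\}.
\]
The next result accounts for the motion between samples by tightening the conditions, as in \cite{breeden}.

\begin{corollary}\label{cor:plant}
Let Assumption~\ref{as:plant} hold. Suppose that at every $x\in\mathcal{X}$, Assumptions~\ref{as:basic} and \ref{as:convex} hold and the conditions $\psi_i^2$ have margin $2\gamma$. Let $\tau\le\gamma/L$. Suppose that solutions starting in $\mathcal{X}$ with a constant input $u\in\U$ exist on $[0,\tau]$, and that $\psi_i^2(x(t),u)$ is $L$-Lipschitz in $t$ along them. Apply either rule of Theorem~\ref{thm:main}, under its stated condition, to $\psi_i^{(k)}=\psi_i^2(x(k\tau),\cdot)-\gamma$ with $\rho=1-e^{-\kappa\tau}$, and hold each action for time $\tau$. If $x(0)\in\mathcal{X}$ and $\min_iz_i(0)\ge\gamma/2$, then $x(t)\in\mathcal{X}$ for all $t\ge0$. For $\tau=\gamma/L$ and the least $R$ in \eqref{eq:R}, the number of rounds per unit time is at most
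\begin{equation}\label{eq:rate}
\frac{L+40\kappa\Lambda}{\gamma}+\frac{6\sqrt{\kappa L\Lambda}}{\gamma^{3/2}} .
\end{equation}
\end{corollary}

\begin{proof}
Suppose inductively that $x(k\tau)\in\mathcal{X}$ and $z^k\in\mathcal{S}$. Sample $k$ has margin $\gamma$, so $u^k$ is balanced and $\hat z^{k+1}\in\mathcal{S}$. During the period, $\psi_i^2\ge\psi_i^{(k)}(u^k)$ because $L\tau\le\gamma$. For $s\in[0,\tau]$ it follows that
\[
z_i(k\tau+s)\ge e^{-\kappa s}z_i^k+(1-e^{-\kappa s})\psi_i^{(k)}(u^k).
\]
The vector on the right is a convex combination of $z^k$ and $\hat z^{k+1}$, so $z(k\tau+s)\in\mathcal{S}$. Thus $\psi_i^1\ge0$, which gives $\dot h_i\ge-\eta h_i$ and $h_i\ge0$ during the period. Finally, \eqref{eq:rate} follows from $\rho\le\kappa\tau$.
\end{proof}

With continuous communication, the margin can be dropped altogether. The feedback below is a projected potential-field controller \cite{khatib}, in which node $i$ broadcasts only $1/z_i$.

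\begin{proposition}\label{prop:zero}
Let Assumption~\ref{as:plant} hold, let each $\U_j$ be compact and convex, and suppose that no state in $\mathcal{X}$ is terminally infeasible. Given a locally Lipschitz nominal input $u^{\mathrm n}(x)\in\U$ and any $\nu>0$, apply
\[
u_j=\operatorname{Proj}_{\U_j}\Big(u_j^{\mathrm n}+\nu\sum_{i:\,j\in\V_i}a_{ij}^\top/z_i\Big).
\]
Then every solution starting in $\mathcal{X}$ with all $z_i>0$ stays in $\mathcal{X}$. It exists for all time unless $x$ becomes unbounded in finite time.
\end{proposition}

\begin{proof}
The feedback is locally Lipschitz on the open set where all $z_i>0$. Along the maximal solution in this set we have $h_i\ge0$, so a safe action $u^*$ exists at each time. The projection inequality gives
\[
\nu\sum_i\frac{\psi_i^2(x,u^*)-\psi_i^2(x,u)}{z_i}\le(u-u^{\mathrm n})^\top(u^*-u)\le(\operatorname{diam}\U)^2 .
\]
Hence $\frac{d}{dt}\sum_i\ln z_i\ge-\kappa n-\kappa(\operatorname{diam}\U)^2/\nu$. On a bounded time interval on which $x$ is bounded, every $z_i$ is bounded above, and is therefore also bounded away from zero. The solution then extends beyond the interval.
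\end{proof}

\subsection{Algorithm Optimality}

We now compare Algorithm~\ref{alg:main} with protocols that have unlimited memory, computation, and message size. In this subsection, \eqref{eq:model} holds with equality, $z_i^0=\gamma$, and the costs are zero.

\begin{definition}
A protocol has \emph{speed} $H\in\{1,2,\dots\}$ if the input of node $j$ at sample $k$ is a function of the graph, of all data of samples $0,\dots,k$ other than the offsets, and of those offsets $b_i^{(l)}$ with $l\le k$ and $\operatorname{dist}(i,j)\le H(k-l+1)$.
\end{definition}

An algorithm with $R\ge1$ rounds per sample has speed $3R$. Indeed, its messages travel at most $2R$ hops per sample, and measuring the reserves adds at most one hop. We extend each protocol arbitrarily so that it returns admissible inputs on infeasible data too. All conditions below are affine. The lower bounds therefore also apply to randomized protocols that are safe only in expectation, by passing to the expected inputs.

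Affine data are produced by a plant of the form \eqref{eq:plant} with exogenous parameters $a_{ij}(t)$ and $b_i(t)$. To see this, give node $j$ the states $\dot\zeta_{ij}=-\kappa\zeta_{ij}+a_{ij}u_j$, and give node $i$ the states $\dot\zeta_i=-\kappa\zeta_i+b_i$ and $\dot h_i=-\eta h_i+\zeta_i+\sum_j\zeta_{ij}$. Then $\psi_i^2=b_i+\sum_ja_{ij}u_j$.

Both of our constructions are flow networks. Each edge in use carries a flow in $[-1,1]$, which is an input coordinate of one of its endpoints, and $I_i(u)$ denotes the net inflow at node $i$. Thus $\sum_iI_i(u)=0$. The nonzero coupling vectors of each node are mutually orthogonal, so they are weakly non-interfering. The first construction uses the fact that all vertices of a branching tree can have positive inflow \cite{block}.

\begin{lemma}\label{lem:girth}
Let $\gamma\le1/600$, $n\ge\gamma^{-8}$, and $D=\ln n/(288\gamma)$. There are a number $\sigma\in(2\gamma,4\gamma]$ and a graph with at most $n$ nodes and degree at most $3$ with the following property. For every node $i$, some flow satisfies $I_j/6\ge\sigma$ at all nodes $j$ within distance $D+1$ of $i$, and $I_j/6\ge-2\sigma$ at all nodes.
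\end{lemma}

\begin{proof}
Let $\ell=\lceil1/(48\gamma)\rceil$, $\sigma=1/(12\ell)$, and $r=\lfloor\frac14\log_2n\rfloor$. Then $\sigma\in(2\gamma,4\gamma]$. Since $n\ge2^{24}$, we have $r-2\ge\frac18\log_2n\ge\frac16\ln n$, and so $D\le(r-2)\ell$.

For every $g\ge3$ there is a $3$-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices \cite{erdos}. Take $g=2r+1$ and replace each edge by a path of $\ell$ edges. The resulting graph has at most $6\ell4^r\le6\ell\sqrt n\le n$ nodes. Every node $i$ lies within distance $\ell-1$ of an original vertex $o$. Hence the nodes within distance $D+1$ of $i$ lie within distance $(r-1)\ell$ of $o$.

By the girth bound, the breadth-first tree of depth $r$ around $o$ in the original graph gives every vertex of depth $1,\dots,r-1$ two children. We send flow along this tree toward $o$. On a path from depth $r$ to depth $r-1$, the successive edges carry $\frac1\ell,\frac2\ell,\dots,1$. On every other path of the tree they carry $1,1-\frac1{2\ell},\dots,1-\frac{\ell-1}{2\ell}$. All remaining edges carry zero.

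Interior nodes of paths of the second kind have net inflow $1/(2\ell)$. An original vertex of depth less than $r$ receives at least $1+1/\ell$ and sends at most $1$. Together, these are all the nodes within distance $(r-1)\ell$ of $o$. Every other node has net inflow $0$ or $-1/\ell$.
\end{proof}

The second construction forces the protocol to play a discounted version of the edge-orientation game of \cite{ajtai}. We analyze it with a hyperbolic-cosine potential, as is usual for balancing games \cite{spencer}.

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1]$, $0<\gamma\le1/600$, $n\ge(\rho\gamma)^{-8}$, and $\Gamma=\max\{\rho\ln n,\sqrt{\rho\ln n}\}$. If $H\le\Gamma/(600\gamma)$, then there is a graph with at most $n$ nodes on which every protocol of speed $H$ fails. That is, some sequence of affine data that satisfies Assumptions~\ref{as:basic} and \ref{as:convex} and has margin $\gamma$ at every sample leads to $z_i^k<0$ for some $i$ and $k$.
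\end{theorem}

\begin{proof}
\emph{Case 1: $\rho\ln n\ge1$.} Use the graph of Lemma~\ref{lem:girth} with $\psi_i=b_i+I_i/6$, and let $K=\lceil1/\rho\rceil\le2/\rho$. First run the protocol with all offsets equal to $\gamma-\sigma$. The mean of $\psi_i$ over the nodes is then $\gamma-\sigma$ for every action. So the mean of $z_i^K$ is
\[
\gamma-\sigma\big(1-(1-\rho)^K\big)\le\gamma-\sigma/2<0 .
\]
Fix $i$ with $z_i^K<0$, and raise the offsets to $\gamma+2\sigma$ at all nodes farther than $D+1$ from $i$. By Lemma~\ref{lem:girth}, the new data have margin $\gamma$. Since $HK\le\ln n/(300\gamma)\le D$, the inputs of $i$ and its neighbors at samples $0,\dots,K-1$ do not change. Thus $z_i^K<0$ on the new data as well.

\emph{Case 2: $\rho\ln n<1$.} Let $\ell=H+2$, so that $\ell\le3H\le1/(200\gamma)$. Take $N$ disjoint paths of $\ell$ nodes, where $N$ is the largest even number with $N\ell\le n$. Then $N\ge\gamma n$. We call the two ends of a path its \emph{head} and its \emph{tail}, and join all heads to one another. Every node has a scalar input in $[-1,1]$. For a node other than a head, this input is the flow to the next node toward the head.

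At each sample, we group the paths into pairs $(P,P')$. The input $f$ of the head of $P$ is a flow to the head of $P'$. The input of the head of $P'$ has no effect, and all other couplings between heads are zero. Let $\psi_i=b_i+I_i/4$. All offsets equal $\gamma$, except that the tails of $P$ and $P'$ have offsets $\gamma+s/4$ and $\gamma-s/4$, for a sign $s\in\{-1,1\}$ chosen for each pair. Sending $s$ units from the tail of $P$ to the tail of $P'$ makes every $\psi_i$ equal to $\gamma$. Hence every sample has margin $\gamma$.

Let $Q_P=4\sum_{i\in P}(\gamma-z_i)$, which is initially zero. One sample changes these values to
\[
Q_P^+=(1-\rho)Q_P-\rho(s-f),\qquad Q_{P'}^+=(1-\rho)Q_{P'}+\rho(s-f).
\]
Every tail is more than $H$ hops from every head, so $f$ does not depend on the current signs. For each pair we may therefore choose $s$ so that $|Q_P^+-Q_{P'}^+|\ge2\rho$. We choose the pairs by sorting the current values as $Q_1\ge\dots\ge Q_N$ and pairing paths $2m-1$ and $2m$.

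Suppose that the protocol never fails, and set
\[
q=\tfrac14\sqrt{\rho\ln n}\le\tfrac14,\qquad \nu=4q/\rho,\qquad \Psi=\sum_Pe^{\nu Q_P}.
\]
Then $Q_P\le4\ell\gamma\le12H\gamma\le q$ at all times, so every term of $\Psi$ is at most $e^{\nu q}=n^{1/4}$. A pair with mean $\bar Q$ has new mean $(1-\rho)\bar Q\ge\bar Q-\rho q$. Therefore
\[
e^{\nu Q_P^+}+e^{\nu Q_{P'}^+}\ \ge\ 2e^{\nu\bar Q}e^{-4q^2}\cosh(4q)\ \ge\ 2e^{\nu\bar Q}(1+q^2),
\]
where we used $\cosh x\ge1+x^2/2\ge e^{x^2/3}$ for $|x|\le1$. For the $m$th pair, $2e^{\nu\bar Q}\ge e^{\nu Q_{2m}}+e^{\nu Q_{2m+1}}$, with the last term omitted when $2m=N$. Summing over the pairs recovers every term of $\Psi$ except the first, so
\[
\Psi^+\ge(1+q^2)\big(\Psi-n^{1/4}\big).
\]
If $\Psi\ge4n^{1/4}/q^2$, this gives $\Psi^+\ge\Psi+2n^{1/4}$. Since $n^{3/4}\ge(\rho\gamma)^{-6}\ge64/(\rho\gamma)$, we have initially
\[
\Psi=N\ge\gamma n\ge64n^{1/4}/\rho\ge4n^{1/4}/q^2 .
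\]
Thus $\Psi$ grows without bound, which contradicts $\Psi\le Nn^{1/4}$.
\end{proof}

For $\epsilon=1$ and $n\ge4$ we have $\Lambda\le3\ln n$. In the range of Theorem~\ref{thm:lower}, the least number $R\ge1$ of rounds per sample that guarantees safety under Assumptions~\ref{as:basic} and \ref{as:convex} therefore satisfies
\[
\frac{\Gamma}{1800\,\gamma}\ <\ R\ \le\ 1+\frac{120\,\Gamma}{\gamma},
\]
which is \eqref{eq:headline}. Case~2 uses data that jump between samples. For slowly varying data we have the following bound, which applies to protocols that insist on a safe action at every sample.

\begin{proposition}\label{prop:pointwise}
Let $0<d\le\gamma\le1/600$ and $n\ge\gamma^{-8}$. Consider the network of Lemma~\ref{lem:girth}, with $\psi_i=b_i+I_i/6$ and offsets that change by at most $d$ per sample. If a protocol of speed $H$ returns a safe action at every sample of every such sequence with margin $\gamma$, then $H>d\ln n/(2600\gamma^2)$.
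\end{proposition}

\begin{proof}
Suppose not, and let $K=\lceil8\gamma/d\rceil\le9\gamma/d$. Then $HK\le D$. Hold all offsets at $\gamma$ for any number of samples, and then move them linearly to $\gamma-\sigma$ in $K$ samples. At the last sample the mean of $\psi_i$ is negative, so some node $i$ has $\psi_i<0$. Now move the offsets of the nodes farther than $D+1$ from $i$ linearly to $\gamma+2\sigma$ instead. Each offset changes by at most $2\sigma/K\le d$ per sample. Multiples of the flow in Lemma~\ref{lem:girth} show that every sample has margin $\gamma$. The inputs that enter $\psi_i$ do not change, so the last action is not safe.
\end{proof}

If the offsets are $L$-Lipschitz in time, then $d=L\tau$. For every period $\tau\le\gamma/L$, such a protocol thus needs $\Omega(L\gamma^{-2}\ln n)$ rounds per unit time, even with a warm start. The proof of Corollary~\ref{cor:plant} applies unchanged to such data. For fixed $\kappa$, $L$, and $\epsilon$, the ratio of \eqref{eq:rate} to this lower bound is $O(\gamma+\sqrt{\gamma/\ln n})$.

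\section{Application: Networked SIS}\label{sec:sis}

We apply the results to the susceptible-infected-susceptible (SIS) model used in \cite{bp}. On the invariant cube $[0,1]^n$, the infected fractions evolve as
\[
\dot x_i=f_i(x)-x_iu_i,\qquad f_i(x)=-r_ix_i+(1-x_i)\sum_jB_{ij}x_j,\qquad u_i\in[0,u_{\max}],
\]
with recovery rates $r_i\ge0$ and infection rates $B_{ij}\ge0$. Let $h_i=\bar x_i-x_i$, with thresholds $\bar x_i\in[x_{\min},1]$ and $x_{\min}>0$. Taking the virtual feedback to be zero gives $\psi_i^1=\eta h_i-f_i$. Assumption~\ref{as:plant} holds because $\dot h_i+\eta h_i=\psi_i^1+x_iu_i$. With $G=\eta\,\mathrm{Id}+\partial f/\partial x$, we compute
\[
\psi_i^2=\kappa\psi_i^1-\sum_jG_{ij}(x)\big(f_j(x)-x_ju_j\big).
\]

Let $F>0$ satisfy $r_i+2\sum_jB_{ij}\le F$ for all $i$. On the cube, $F$ bounds $|f_i|$, $\sum_j|\partial_jf_i|$, and $\sum_{j,l}|\partial_j\partial_lf_i|$. Hence the scaling needed for Assumption~\ref{as:basic} and the constant $L$ depend only on $F$, $\eta$, $\kappa$, and $u_{\max}$. Whenever the scaled conditions have margin $2\gamma$ on $\mathcal{X}$ and the initial reserves are at least $\gamma/2$, Corollary~\ref{cor:plant} keeps every node at or below its threshold. With $\tau=\gamma/L$ it uses $O(\Lambda+\sqrt{\Lambda/\gamma})$ rounds per sample on any contact network. If also $\tau\le\gamma^2/(4\kappa\Lambda)$, the single broadcast \eqref{eq:oneshot} is enough.

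The margin can itself be independent of $n$. For example, let $\eta=4F/x_{\min}$. Then $G$ is entrywise nonnegative, $G_{ii}\ge\eta/2$, and $\sum_jG_{ij}f_j\le2\eta F$. At the maximal inputs,
\[
\psi_i^2\ge\kappa\psi_i^1+\tfrac12\eta x_iu_{\max}-2\eta F .
\]
On $\mathcal{X}$, either $x_i\ge x_{\min}/2$ or $\psi_i^1\ge\eta x_{\min}/4$. The unscaled margin is therefore at least $\eta\big(\frac14x_{\min}\min\{\kappa,u_{\max}\}-2F\big)$, which is positive when $\kappa,u_{\max}>8F/x_{\min}$. The algorithm need not use these maximal inputs. By \eqref{eq:cost}, its moving-average cost exceeds that of the centralized filter with the same margin, evaluated at the same states, by at most $\epsilon$.

\section{Conclusion}

We have determined, up to constant factors, the number of rounds per sample needed to keep a large network safe when its conditions are concave, have a small positive margin, and may change arbitrarily between samples. The algorithm requires no assumption on interference. It saves communication by letting nodes draw briefly on their reserves. Two questions remain open. We do not know whether the rate \eqref{eq:rate} is optimal for data that are Lipschitz in time. Also, without concavity our guarantee covers only the fast-sampling regime of Theorem~\ref{thm:main}(b).

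\end{document}
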